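# A critical batch size for the advantage of two-phase optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase optimizers such as Lookahead and DiLoCo repeat a cycle of inner steps followed by an outer step. It has been unclear whether the cycle is essential, or whether a time-invariant optimizer with enough momentum buffers can always do as well. We settle this question for linear optimizers in high-dimensional linear regression. Minibatch noise thickens the Hessian spectrum into a region of the complex plane, the *droplet*, which solves an obstacle problem. For every spectrum and average batch size, the Green function of the droplet gives the exact optimal convergence rate, and periodic optimizers approach it. Time-invariant optimizers approach it if and only if the droplet is connected, which holds exactly up to a critical batch size. On bulk spectra without gaps, a second phase gives no advantage in the proportional limit. On a spiked spectrum at large batch size, plain Lookahead beats every time-invariant optimizer. On geometric spectra with condition number $\kappa$, periodic optimizers need $\kappa^{o(1)}$ steps per digit of accuracy, while time-invariant ones need $\kappa^{1/2-o(1)}$.

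## 1 Introduction

DiLoCo [2] was designed to reduce communication. Workers take several inner steps, and an outer optimizer treats their average displacement as a gradient. The method also helps with a single worker [4, 5], where it is a momentum version of Lookahead (LA) [3]. With one worker there is no systems reason to have a cycle. This has prompted attempts, notably GPA [6], to obtain the same benefit from a rule that is identical at every step.

Agarwala [1] studied these methods in high-dimensional linear regression. That work shows that LA can beat tuned SGD. It also argues that neither weight averaging nor GPA reproduces the dynamics of LA with momentum (SLA), and leaves open whether some other algorithm without a cycle can do so [1, Appendix B.4].

We answer this question at the level of convergence rates. To do so we compare the *best* two-phase optimizer with the *best* single-phase optimizer, with no limit on the number of buffers. Our results are as follows.

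- The optimal rate of linear optimizers is given by an exact formula, for every spectrum and average batch size (Theorem 1).
- Single-phase optimizers reach this rate if and only if the batch size is at most a critical value $b_c$ (Theorem 2).
- For bulk spectra without gaps, $b_c$ is much larger than the dimension (Corollary 3).

We then quantify the advantage above $b_c$.

- On a spiked spectrum, LA is optimal up to an additive constant as the batch size grows, and its rate is exponentially larger than any single-phase rate (Theorem 4).
- On geometric spectra the advantage is superpolynomial, even at batch size one (Theorem 5).

Much of the noiseless theory is classical. The optimal rate on a prescribed spectral set is given by its Green function [7]. Stationary methods built from the Riemann map attain this rate when the complement of the set is simply connected [8]. Cyclic step sizes exploit spectral gaps [9, 10], and periodic controllers can have larger gain margins than time-invariant ones [11].

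With noise, the closest work is that of Yarotsky [12], who represents stationary methods by contours and optimizes power-law exponents within one family of contours. Other works analyze particular accelerated methods [13] or particular outer optimizers [14, 15]. To our knowledge, neither the exact optimum for a given spectrum and batch size nor the condition under which time invariance costs something was known.

## 2 Basics of linear optimizers in high dimensions

Let $x$ be the parameter error and $\mathcal L(x)=x^\top\Lambda x$ the loss. The Hessian $\Lambda$ has distinct eigenvalues $0<\lambda_1<\dots<\lambda_m$, with multiplicities $d_1,\dots,d_m$. The minibatch gradient at step $t$ is

$$v_t=\Lambda x_t+\xi_t,\qquad \mathbb E[\xi_t\mid\text{past}]=0,\qquad \mathbb E[\xi_t\xi_t^\top\mid\text{past}]=\frac{\mathcal L(x_t)}{b_t}\Lambda. \tag{1}$$

We call the real number $b_t>0$ the batch size. When $B$ of $D$ datapoints are sampled, the choice $1/b=1/B-1/D$ makes (1) reproduce the high-dimensional equations for SGD and LA in [1, 16].

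A *linear optimizer* is a rule

$$x_t=x_0-\sum_{s<t}h_{ts}v_s. \tag{2}$$

Its real coefficients and its batch sizes are fixed in advance, and may depend on the spectrum. We distinguish two classes.

- A **two-phase** optimizer has a sync time $S$ with $h_{t+S,s+S}=h_{ts}$ and $b_{t+S}=b_t$. This includes LA and SLA, and allows any schedule inside a cycle.
- A **single-phase** optimizer has $S=1$. This includes SGD, heavy ball, Nesterov momentum, GPA with SGD as base optimizer, and any time-invariant combination of buffers.

Write $h$ for the strictly lower triangular matrix $(h_{ts})$, and set

$$p(\lambda)=(I+\lambda h)^{-1}\mathbf 1,\qquad G(\lambda)=(I+\lambda h)^{-1}h.$$

Each entry $p_t$ is a polynomial of degree at most $t$ with $p_t(0)=1$. In the eigenspace of $\lambda$ we have $x_t=p_t(\lambda)x_0-\sum_sG_{ts}(\lambda)\xi_s$. The expected loss $L_t=\mathbb E\,\mathcal L(x_t)$ therefore satisfies

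$$L_t=\sum_i p_t(\lambda_i)^2e_i+\sum_{s<t}\frac{L_s}{b_s}\sum_i d_i\lambda_i^2G_{ts}(\lambda_i)^2, \tag{3}$$

where $e_i$ is the initial loss in eigenspace $i$.

Let $Q_t=\sup_{x_0\ne0}L_t/L_0$. The *rate* of an optimizer is $\liminf_t(-t^{-1}\log Q_t)$. We write $r_1(b)$ for the supremum of the rates of single-phase optimizers with batch size $b$. We write $r_2(b)$ for the supremum over two-phase optimizers whose average batch size per cycle is at most $b$.

All coefficients in (3) are nonnegative, which has four useful consequences.

*More workers do not help.* Suppose that a batch is split among workers that run the same linear rule. Their average follows the one-worker rule, as in [22]. By convexity of $\mathcal L$, its noise is at least that in (1). Its loss is therefore at least $L_t$.

*Weight averaging does not improve a single-phase rate.* A nontrivial time-invariant readout contains $\xi_{t-j}$ with a fixed nonzero coefficient for some $j$. Its loss is then at least a constant times $L_{t-j}$.

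*A constant batch size costs at most a factor of two.* A step with batch size $b_t$ can be replaced by $\lceil b_t/b\rceil$ steps of gradient accumulation with batch size $b$.

*The model brackets Gaussian regression.* With fresh Gaussian features and exact labels, the covariance in (1) gains the term $\Lambda x_tx_t^\top\Lambda/b_t$. The true loss lies between the solutions of (3) for $b_t$ and for $b_t/(1+1/\min_i d_i)$.

## 3 Optimal stochastic dynamics of two-phase optimizers

### 3.1 Noise turns the spectrum into a droplet

We work on the Riemann sphere and regard Laplacians as measures. The spectrum enters through the function

$$\varphi(w)=\sum_i\frac{d_i\lambda_i^2}{|\lambda_i-w|^2},\qquad \varphi(\infty)=0.$$

Away from the eigenvalues, $\Delta\varphi$ is a smooth positive area form. For $\tau>0$, let $W_\tau$ solve the obstacle problem

$$W_\tau\ge0,\qquad \Delta W_\tau=\mathbf 1_{\{W_\tau>0\}}\,\Delta\varphi-4\pi\tau\,\delta_0, \tag{4}$$

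with $W_\tau=0$ near the eigenvalues. This is a weighted Hele-Shaw flow [17, 18]: fluid is injected at the origin and gradually surrounds the eigenvalues.

The **droplet** $K_\tau$ is the closure of the interior of $\{W_\tau=0\}$. If $\infty\notin K_\tau$, let $g_\tau$ be the Green function of its complement with pole at $\infty$, extended by zero. Let $\omega_\tau$ be its equilibrium measure, and set

$$b(\tau)=\int\varphi\,d\omega_\tau.$$

If $\infty\in K_\tau$, set $g_\tau=0$ and $b(\tau)=0$.

**Lemma 1.**

(a) *Problem (4) has a unique solution. It is symmetric under conjugation, and is nondecreasing and continuous in $\tau$. For each $i$, the droplet contains $\{w:d_i|w|^2\ge\tau|w-\lambda_i|^2\}$.*

(b) *The droplet differs from $\{W_\tau=0\}$ by a finite set. Its complement is connected and regular for the Dirichlet problem.*

(c) *The droplet is connected if and only if $W_\tau=0$ on $[\lambda_1,\lambda_m]$.*

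(d) *As $\tau\to\infty$, the droplet shrinks to the set of eigenvalues. The function $b(\tau)$ is continuous, is zero for small $\tau$, is strictly increasing once positive, and tends to infinity.*

The proof is in Appendix A. By (d), every batch size $b>0$ determines a unique $\tau$, and hence a droplet. Larger batches give smaller droplets.

### 3.2 The droplet determines the optimal rate

**Theorem 1.** *Fix a spectrum and $b>0$. Let $g$ be the Green function of the droplet at batch size $b$, and put $r(b)=2g(0)$. Then*

$$r_2(b)=r(b)=\min_{\tau>0}\frac{b+W_\tau(\infty)}{\tau}. \tag{5}$$

*Moreover, for every $T$, every linear optimizer whose first $T$ batch sizes average at most $b$ satisfies $Q_T\ge e^{-Tr(b)}$.*

Thus the best rate with noise equals the best rate without noise on a problem whose spectrum fills the droplet.

The proof is in Appendix B. Its main step assigns a sample cost to each residual polynomial $p_T$, namely an average of $\varphi$ over a level curve of $|p_T|$. Schur's inequality between eigenvalues and the Frobenius norm shows that no implementation of $p_T$ is cheaper. Orthogonal polynomials give an implementation that asymptotically meets this cost. Optimizing over polynomials is then a linear program, whose dual solution is $W_\tau$.

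As a check, take one eigenvalue of multiplicity $d$. The solution of (4) is then explicit (Equation (7) below), and gives $\tau=b+d$ and $r(b)=\log(1+b/d)$. This is the rate of tuned SGD, since $\min_\eta[(1-\eta\lambda)^2+d\eta^2\lambda^2/b]=d/(b+d)$.

## 4 The benefits of a second phase

### 4.1 Review of single-phase optimizers

For a single-phase optimizer write $h_{ts}=h_{t-s}$, and set

$$H(z)=\sum_{j\ge1}h_jz^j,\qquad \Psi=-1/H.$$

The next lemma is an exponentially weighted form of Yarotsky's contour description [12]. We prove it in Appendix C.1.

**Lemma 2.** *Let $a>1$. If a single-phase optimizer has rate greater than $2\log a$, then $\Psi$ is meromorphic near the disc $|z|\le a$, omits every eigenvalue there, and satisfies*

$$\Psi(0)=\infty,\qquad\Psi(1)=0,\qquad \frac1{2\pi}\int_0^{2\pi}\varphi(\Psi(ae^{i\theta}))\,d\theta<b. \tag{6}$$

*This also holds without noise, with $b=\infty$. Conversely, suppose that some function $\Psi$ commutes with conjugation and has these properties. Then there is a single-phase optimizer with finitely many buffers and rate at least $2\log a$.*

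A single-phase optimizer is therefore a holomorphic image of a disc. The complement of the droplet need not be a disc, and this turns out to be the only obstruction.

### 4.2 A second phase helps exactly when the droplet splits

**Theorem 2.** *For every spectrum and every $b>0$, we have $r_1(b)=r_2(b)$ if and only if the droplet at batch size $b$ is connected. Consequently there is a critical batch size $b_c\in[0,\infty]$ such that*

$$r_1(b)=r_2(b)\quad\text{for }b\le b_c,\qquad r_1(b)<r_2(b)\quad\text{for }b>b_c.$$

*It is finite if and only if there are at least two distinct eigenvalues.*

The proof is in Appendix C.2. Up to $b_c$, noise fills in all the gaps between eigenvalues. The rate of any configuration of LA or SLA, with any number of workers, can then be matched to arbitrary precision without a cycle. Above $b_c$ a gap becomes visible, and no number of time-invariant buffers makes full use of it.

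For a spectrum that forms a single bulk, the first case covers the whole proportional regime.

**Corollary 3.** *Consider spectra of $D\to\infty$ eigenvalues in a fixed interval $[\mu,M]\subset(0,\infty)$, with largest spacing $o(D^{-1/2})$. Suppose that their empirical measures converge to $\sigma$, and that $\sigma(J)\ge c|J|^\beta$ for all intervals $J\subset[\mu,M]$, where $c>0$ and $\beta<2$. Then $b_c/D\to\infty$.*

For example, the quantiles of a Marchenko–Pastur bulk bounded away from zero satisfy these conditions with $\beta=3/2$. At every fixed batch fraction $B/D<1$, the two classes then have exactly the same optimal rate for large $D$. See Appendix C.3.

### 4.3 Lookahead can beat every single-phase optimizer

The spiked spectrum used in the experiments of [1] has two distinct eigenvalues. On such a spectrum the simplest two-phase optimizer already separates the classes.

**Theorem 4.** *Fix a spectrum with $m=2$. As $b\to\infty$,*

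$$r_2(b)=\tfrac12\log b+O(1),\qquad r_1(b)\le2\log\log b+O(1).$$

*LA with $S=2$ and constant batch size has rate $\frac12\log b+O(1)$.*

The inner loop maps both eigenvalues to the same effective eigenvalue, and the outer step removes them together. A single-phase optimizer would have to imitate this with a zero-free holomorphic function, which Harnack's inequality restricts. See Appendix C.4.

### 4.4 The advantage can be superpolynomial

Large batches are not needed for a large separation.

**Theorem 5.** *Let $\lambda_j=q^j$ for $j=1,\dots,m$, where $\log q=m^{-1/4}$, and give each eigenvalue multiplicity $d$. Put $\kappa=\lambda_m/\lambda_1$ and let $m\to\infty$.*

(a) *For every $b\ge d$, some two-phase optimizer with constant batch size $b$ has rate at least $\exp(-O(m^{2/3}))=\kappa^{-o(1)}$.*

(b) *Every single-phase optimizer has rate at most $\kappa^{-1/2+o(1)}$, at every batch size and also without noise.*

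For $d=1$ this compares a two-phase optimizer that sees one sample per step with single-phase optimizers that see exact gradients. By the last remark of Section 2, the same separation holds for Gaussian regression. The proof is in Appendix C.5.

## 5 Discussion

The cycle in a two-phase optimizer can play two different roles. Up to the critical batch size, it is one way to implement a good filter on the gradients, and a time-invariant filter can match its rate. This supports the aim of methods like GPA, although the matching filter may need many buffers. Above the critical batch size, periodicity gives rates that no time-invariant filter can reach. This confirms the suggestion in [1] that two-phase dynamics can be fundamentally different, and identifies when that happens.

The analysis has several limits. It concerns linear optimizers with scalar coefficients on a fixed quadratic with exact labels, so it does not cover Adam as the inner optimizer. The optimal methods use knowledge of the spectrum and may have long cycles. Finally, the exact value of $r_2$ above $b_c$ uses batch sizes that vary within a cycle. With a constant batch size, the equality up to $b_c$ and Theorems 4 and 5(a) still hold, but in general we determine the optimum only within a factor of two. Whether the advantage then begins exactly at $b_c$ is open.

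## References

1. A. Agarwala. High dimensional theory of two-phase optimizers. arXiv:2603.26954, 2026.
2. A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.
3. M. Zhang, J. Lucas, J. Ba, G. Hinton. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.
4. Z. Charles et al. Communication-efficient language model training scales reliably and robustly: Scaling laws for DiLoCo. arXiv:2503.09799, 2025.
5. D. Kallusky, V. Rao, V. Nandavanam, H.-J. M. Shi. SNOO: Step-K Nesterov outer optimizer. arXiv:2510.15830, 2025.
6. A. Defazio, K. Mishchenko, P. Raman, H.-J. M. Shi, L. Xiao. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131, 2025.
7. T. Driscoll, K.-C. Toh, L. Trefethen. From potential theory to matrix iterations in six steps. SIAM Review 40, 1998.
8. M. Eiermann, W. Niethammer, R. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. 47, 1985.
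9. B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS, 2022.
10. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. COLT, 2022.
11. P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. IEEE Trans. Automat. Control 30, 1985.
12. D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
13. P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
14. K. Topollai, A. Ma, T. Dimlioglu, S. J. Tay, A. Choromanska. Outer-momentum restarting in high-dimensional two-phase optimization. arXiv:2605.28585, 2026.
15. N. Sharma, L. Gomezjurado Gonzalez, G. Talluri, S. Chandar, H. Naganuma. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623, 2026.
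16. K. Lee, A. Cheng, E. Paquette, C. Paquette. Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions. NeurIPS, 2022.
17. H. Hedenmalm, S. Shimorin. Hele-Shaw flow on hyperbolic surfaces. J. Math. Pures Appl. 81, 2002.
18. J. Ross, D. Witt Nyström. Harmonic discs of solutions to the complex homogeneous Monge–Ampère equation. Publ. Math. IHÉS 122, 2015.
19. M. Sakai. Regularity of a boundary having a Schwarz function. Acta Math. 166, 1991.
20. B. Gustafsson, M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. Nonlinear Anal. 22, 1994.
21. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
22. B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.
23. E. Poletsky. Holomorphic currents. Indiana Univ. Math. J. 42, 1993.

## Appendix A. Properties of the droplet

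Besides standard potential theory [21], we use two published results.

**Existence** [17, 18]. Let $\mathfrak m$ be a smooth positive area form on the sphere with total mass greater than $4\pi\tau$. Then there is $W\ge0$, locally $C^{1,1}$ away from $0$, with $\Delta W=\mathbf 1_{\{W>0\}}\mathfrak m-4\pi\tau\delta_0$.

**Sakai's theorem** [19]. Let $w_0$ be a non-isolated boundary point of an open set $\Omega$. Suppose that, near $w_0$, some function is holomorphic in $\Omega$, is continuous up to $\partial\Omega$, and equals $\bar w$ on $\partial\Omega$. Then one of the following holds near $w_0$:

1. $\Omega$ is one side of a regular analytic arc.
2. $\Omega$ is one side of an arc that is analytic except for a cusp at $w_0$.
3. $\Omega$ has two components, bounded by distinct regular analytic arcs tangent at $w_0$.
4. The complement of $\Omega$ is a subset of a regular analytic arc and accumulates at $w_0$.

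### A.1 Proof of Lemma 1(a)

Let $W$ be a solution for the form $\mathfrak m$. Suppose that $Z\ge0$ is continuous away from $0$ and that $\Delta Z\le\mathfrak m-4\pi\tau\delta_0$. Then $W-Z$ is subharmonic on $\{W>0\}$ and nonpositive on its boundary. Hence $W\le Z$. We call this *comparison*.

Let $\varphi_i$ be the $i$th term of $\varphi$, and put $s_i=d_i|w|^2/|w-\lambda_i|^2$. Then $\Delta s_i=\Delta\varphi_i$. Define

$$W^{(i)}=s_i-\tau-\tau\log(s_i/\tau)\ \text{ where }s_i<\tau,\qquad W^{(i)}=0\ \text{ elsewhere}. \tag{7}$$

This function solves (4) with $\varphi_i$ in place of $\varphi$.

Modify each $\Delta\varphi_i$ inside $\{s_i>\tau\}$ so that it becomes a smooth positive form on the whole sphere. Let $\mathfrak m$ be the sum of the modified forms. Its mass exceeds $4\pi\tau$, so a solution $W$ exists. Comparison gives $W\le W^{(i)}$ for every $i$. Thus $W$ vanishes on every set $\{s_i\ge\tau\}$, and so it solves (4).

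Comparison also gives uniqueness, and hence symmetry, as well as monotonicity and convexity in $\tau$. Convexity implies continuity in $\tau$ at each $w\ne0$. ∎

Integrating (4) shows that $\{W_\tau>0\}$ has $\Delta\varphi$-mass $4\pi\tau$.

### A.2 Proof of Lemma 1(b) and (c)

Write $W=W_\tau$ and $\Omega=\{W>0\}$. By the maximum principle, every component of $\Omega$ contains $0$. So $\Omega$ is connected.

Work in a local coordinate near a point of $\partial\Omega$. The function $\partial(\varphi-W)$ is holomorphic in $\Omega$ and continuous up to the boundary. It equals $\partial\varphi$ on $\partial\Omega$, because $\nabla W=0$ there. Write $\partial\varphi(w)=F(w,\bar w)$ with $F$ holomorphic. The derivative of $F$ in its second argument is nonzero, since $\Delta\varphi>0$. By the implicit function theorem we can solve $F(w,\Sigma(w))=\partial(\varphi-W)(w)$ for $\Sigma$. This function satisfies the hypothesis of Sakai's theorem. (This reduction is used in [17].)

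We next exclude case 4. In that case $\Delta W=\Delta\varphi$ almost everywhere near the point, so $W$ is real analytic there and vanishes on the whole arc. Points of type 4 cannot accumulate at points of types 1–3. They therefore form a compact one-dimensional manifold without boundary. If nonempty, this manifold contains a Jordan curve with points of $\Omega$ on both sides, which contradicts the connectedness of $\Omega$.

Isolated zeros of $W$ cannot accumulate at points of types 1–3 either, so there are finitely many. Every other zero lies in the closure of a component of the interior of $\{W=0\}$. In particular it lies in a nontrivial continuum in $K_\tau$, which gives Dirichlet regularity. This proves (b).

For (c) we use a reflection argument, as in [20]. In the coordinate $\eta=1/w$, with $\eta_i=1/\lambda_i$, the density of $\Delta\varphi$ is

$$4\sum_i\frac{d_i\eta_i^2}{|\eta-\eta_i|^4},$$

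and $W=2\tau\log|\eta|+O(1)$ at infinity. Take an open half-plane containing all the $\eta_i$, and let $*$ denote reflection in its boundary. For $\eta$ in this half-plane, the density at $\eta$ is at least the density at $\eta^*$. Hence $(W(\eta)-W(\eta^*))^+$ is subharmonic there. It is also bounded and vanishes on the boundary, so it is zero.

It follows that $W$ is nondecreasing in $|\operatorname{Im}\eta|$. It is also nondecreasing as $\operatorname{Re}\eta$ moves away from $[\eta_m,\eta_1]$.

Suppose that $W$ vanishes on $[\eta_m,\eta_1]$. Then every zero is joined to this interval by a vertical and a horizontal segment of zeros. The zero set is therefore connected, and equals $K_\tau$. Conversely, suppose that $K_\tau$ is connected. Its projection to the real axis then contains $[\eta_m,\eta_1]$, and $W$ vanishes on that projection. This proves (c). ∎

The same monotonicity shows that $w=\infty$, which is $\eta=0$, is never an isolated zero of $W$.

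### A.3 A duality identity

Call a function $U$ *admissible* if it is nonnegative and subharmonic on $\mathbb C$, vanishes near the eigenvalues, and satisfies $U\le\log|w|+O(1)$ at infinity. On the sphere we then have $\Delta U=2\pi(\nu_U-\delta_\infty)$ for a probability measure $\nu_U$. Such measures are Jensen measures, and their relation to analytic discs is a classical theme [23].

Define the *cost* of $U$ by

$$c(U)=\int\varphi\,d\nu_U=\frac1{2\pi}\int U\,\Delta\varphi. \tag{8}$$

The two expressions agree by Green's identity, since $\varphi(\infty)=0$ and $U$ vanishes near the poles of $\varphi$.

Writing $U$ and $W_\tau$ as logarithmic potentials on the sphere and applying Fubini's theorem gives $\int W_\tau\Delta U=\int U\Delta W_\tau$. By (4), this reads

$$2\tau U(0)=c(U)+W_\tau(\infty)-\int W_\tau\,d\nu_U-\frac1{2\pi}\int_{K_\tau}U\,\Delta\varphi. \tag{9}$$

Both integrals in (9) are nonnegative. If $\infty\notin K_\tau$, then $g_\tau$ is admissible, has cost $b(\tau)$, and makes both integrals zero. Hence

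$$2\tau g_\tau(0)=b(\tau)+W_\tau(\infty). \tag{10}$$

Equation (10) also holds when $\infty\in K_\tau$, since all its terms then vanish. Together, (9) and (10) prove the second equality in (5).

### A.4 Proof of Lemma 1(d)

Let $Y\not\ni0$ be a compact set whose interior contains the eigenvalues and whose complement is connected and regular. Let $\Gamma_Y$ be the Green function of $Y^c$ with pole at $0$. The function $W_\tau-\varphi-2\tau\Gamma_Y$ is superharmonic on $Y^c$, so

$$W_\tau\ge2\tau\Gamma_Y-\sup_{Y^c}\varphi\qquad\text{on }Y^c. \tag{11}$$

Taking $Y$ to be a union of small discs shows that $K_\tau$ shrinks to the eigenvalues. Therefore $b(\tau)\ge\min_{K_\tau}\varphi\to\infty$.

For $\tau<d_1$, part (a) gives $\infty\in K_\tau$, so $b(\tau)=0$. Once $\infty\notin K_\tau$, the function $g_\tau$ increases with $\tau$ and is positive on a set of mass $4\pi\tau$. By (8), $b(\tau)$ is then strictly increasing.

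It remains to prove continuity. Put $\Gamma_\tau=\Gamma_{K_\tau}$, extended by zero. By symmetry of the Green function, $g_\tau(0)=\Gamma_\tau(\infty)$. By (10), it suffices to show that $\Gamma_\tau(\infty)$ is continuous in $\tau$.

As $\tau'\uparrow\tau$, the domains $\{W_{\tau'}>0\}$ increase to $\{W_\tau>0\}$, so their Green functions converge there. The point $\infty$ lies either in this domain or in $K_\tau$, where all these functions vanish. This gives continuity from the left.

As $\tau'\downarrow\tau$, the functions $\Gamma_{\tau'}$ decrease to a function $\Gamma\ge\Gamma_\tau$. It is subharmonic away from $0$ and has the same logarithmic pole. The set $K_\tau\setminus K_{\tau'}$ has mass $4\pi(\tau'-\tau)$, so $\Gamma=0$ almost everywhere on $K_\tau$. By the sub-mean inequality, $\Gamma=0$ on the interior of $K_\tau$.

A connected set with more than one point is non-thin at every point of its closure [21, Section 3.8]. By A.2, $\Gamma$ therefore vanishes on all of $K_\tau$. The maximum principle gives $\Gamma=\Gamma_\tau$. ∎

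## Appendix B. The optimal rate of two-phase optimizers

Let $P$ be a polynomial of degree at most $k$ with $|P(\lambda_i)|<\varrho$ for all $i$. The function $U=k^{-1}\log^+(|P|/\varrho)$ is admissible. It equals $k^{-1}$ times the average of $\log(|P-\zeta|/\varrho)$ over $|\zeta|=\varrho$. Hence

$$c(U)=\frac1k\operatorname*{avg}_{|\zeta|=\varrho}\ \sum_{P(w)=\zeta}\varphi(w). \tag{12}$$

### B.1 Every optimizer pays the cost of its polynomial

**Lemma 3.** *Suppose that a linear optimizer has $Q_T<\varrho^2<1$. Then $U=T^{-1}\log^+(|p_T|/\varrho)$ is admissible, and $c(U)\le T^{-1}\sum_{t<T}b_t$.*

*Proof.* Equation (3) gives $p_T(\lambda_i)^2\le Q_T$, so $U$ is admissible.

Restart the optimizer every $T$ steps, and use $h$, $G$ and $L$ for the resulting periodic optimizer. Fix $x_0\ne0$. Every $L_t$ is positive. Indeed, at a first zero, (3) would force $G_{ts}(\lambda_i)=0$ for all $s$ and $i$. Since $p=\mathbf 1-\lambda G\mathbf 1$, this would give $p_t(\lambda_i)=1$ and $L_t=L_0$.

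For $0\le s,t<T$ define

$$y_t=\frac1{b_t}\sum_{n\ge0}\varrho^{-2n}L_{nT+t},\qquad N_{ts}=\sum_i d_i\lambda_i^2\sum_{n\ge0}\varrho^{-2n}G_{nT+t,s}(\lambda_i)^2.$$

The numbers $y_t$ are positive, and they are finite because $Q_T<\varrho^2$. Multiply (3) at time $nT+t$ by $\varrho^{-2n}$ and sum over $n$. This gives $b_ty_t\ge\sum_sN_{ts}y_s$, and hence

$$\sum_{t,s<T}N_{ts}\frac{y_s}{y_t}\le\sum_{t<T}b_t. \tag{13}$$

Now form the $T\times T$ matrices

$$\hat h_{ts}=\sum_{n\ge0}\zeta^{-n}h_{nT+t,s}=h_{ts}+\frac{h_{Ts}}{\zeta-1},$$

$$\hat G_{ts}(\lambda)=\sum_{n\ge0}\zeta^{-n}G_{nT+t,s}(\lambda)=G_{ts}(\lambda)+\frac{p_t(\lambda)G_{Ts}(\lambda)}{\zeta-p_T(\lambda)}.$$

The identity $(I+\lambda h)G=h$ gives $(I+\lambda\hat h)\hat G=\hat h$ for large $|\zeta|$, and hence as an identity of rational functions. For $\lambda=\lambda_i$, the second series converges on $|\zeta|=\varrho$. By Parseval's identity,

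$$N_{ts}=\operatorname*{avg}_{|\zeta|=\varrho}\ \sum_i d_i\lambda_i^2|\hat G_{ts}(\lambda_i)|^2.$$

The matrix $\hat h$ is a rank-one perturbation of a strictly triangular matrix. The matrix determinant lemma gives

$$\det(I+\lambda\hat h)=1+\frac{\lambda\sum_sh_{Ts}p_s(\lambda)}{\zeta-1}=\frac{\zeta-p_T(\lambda)}{\zeta-1}.$$

So the nonzero eigenvalues of $\hat h$ are $-1/w$, where $w$ runs over the roots of $p_T(w)=\zeta$. The nonzero eigenvalues of $\lambda_i\hat G(\lambda_i)$ are then $\lambda_i/(\lambda_i-w)$.

By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Apply this after conjugating by $\operatorname{diag}(\sqrt{y_t})$, and sum over $i$ with weights $d_i$:

$$\sum_{p_T(w)=\zeta}\varphi(w)\le\sum_i d_i\lambda_i^2\sum_{t,s<T}|\hat G_{ts}(\lambda_i)|^2\frac{y_s}{y_t}.$$

Average over $\zeta$, and apply (12) and (13). ∎

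### B.2 The cost can be met

**Lemma 4.** *Let $P$ be a real polynomial of degree $k$ with $P(0)=1$ and $\max_i|P(\lambda_i)|<\varrho<1$. Suppose that $P$ has no critical value of modulus $\varrho$, and put $U=k^{-1}\log^+(|P|/\varrho)$. Then $r_2(b)\ge2U(0)$ for every $b>c(U)$.*

*Proof.* Let $T=nk$ with $n\to\infty$. Implied constants below do not depend on $n$. Put

$$q_T=\frac{P^n-\varrho^n}{1-\varrho^n}.$$

Its roots $w_1,\dots,w_T$ are distinct, are symmetric under conjugation, and lie on the curve $|P|=\varrho$. By (12) and convergence of Riemann sums, $T^{-1}\sum_j\varphi(w_j)\to c(U)$.

Let $q_0=1,q_1,\dots,q_{T-1}$ be the orthonormal polynomials for the norm $\|f\|^2=T^{-1}\sum_j|f(w_j)|^2$. Their coefficients are real. The matrix $(q_t(w_j)/\sqrt T)$ is unitary, so

$$\sum_{t<T}|q_t(w_j)|^2=T. \tag{14}$$

At an eigenvalue $\lambda$, the Lagrange polynomial of the node $w_j$ takes the value

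$$\frac{P(\lambda)^n-\varrho^n}{nP(w_j)^{n-1}P'(w_j)(\lambda-w_j)}=O(1/n).$$

The squared norm of the functional $f\mapsto f(\lambda)$ on polynomials of degree less than $T$ is $T$ times the sum of the squared moduli of these values. Therefore

$$\sum_{t<T}q_t(\lambda)^2=O(1). \tag{15}$$

For $t\le T$ define $F_{ts}$ and $N_{ts}$ by

$$\frac{q_t(w)-q_t(\lambda)}{w-\lambda}=\sum_{s<t}F_{ts}(\lambda)q_s(w),\qquad N_{ts}=\sum_i d_i\lambda_i^2F_{ts}(\lambda_i)^2.$$

By orthonormality, (14), (15) and the triangle inequality,

$$\Big(\sum_{s<t<T}F_{ts}(\lambda)^2\Big)^{1/2}\le\Big(\sum_j|w_j-\lambda|^{-2}\Big)^{1/2}+O(1).$$

Also, $q_T$ vanishes at the nodes, and $q_T(\lambda)=O(\varrho^n)$. Hence

$$\sum_{s<t<T}N_{ts}\le T\,(c(U)+o(1)),\qquad \sum_{s<T}N_{Ts}=O(\varrho^{2n}). \tag{16}$$

If $q_t(0)=0$ for some $0<t<T$, add a small constant to that polynomial. By continuity, (15) and (16) still hold.

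We now define the optimizer. Put $p_t=q_t/q_t(0)$, and define $h_{ts}$ by

$$\frac{1-p_t(w)}{w}=\sum_{s<t}h_{ts}p_s(w).$$

Then the $p_t$ are the residual polynomials of $h$. The resolvent identity $p(w)-p(\lambda)=-(w-\lambda)G(\lambda)p(w)$ gives $F_{ts}=-q_t(0)G_{ts}/q_s(0)$. In terms of $\ell_t=q_t(0)^2L_t$, Equation (3) becomes

$$\ell_t=\sum_i q_t(\lambda_i)^2e_i+\sum_{s<t}N_{ts}\frac{\ell_s}{b_s}. \tag{17}$$

Choose the batch sizes

$$b_s=\delta+(1+\delta)\sum_{t:\,s<t<T}N_{ts}.$$

For a small fixed $\delta>0$ and large $n$, their average is less than $b$ by (16). Summing (17) over $t<T$ gives

$$\sum_{t<T}\ell_t\le O(L_0)+\frac1{1+\delta}\sum_{s<T}\ell_s,$$

so $\sum_{t<T}\ell_t=O(L_0)$. Since $q_T(0)=1$, Equation (17) at $t=T$ now gives $Q_T=O(\varrho^{2n})$.

Restarting every $T$ steps yields a two-phase optimizer with rate at least $(2/k)\log(1/\varrho)-O(1/n)$. This tends to $2U(0)$. ∎

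### B.3 Proof of Theorem 1

Let $K$ and $\tau$ correspond to $b$. Suppose that an optimizer with average batch size at most $b$ has $Q_T<\varrho^2<1$. Lemma 3, together with (9) and (10), gives

$$\frac2T\log\frac1\varrho=2U(0)\le\frac{b+W_\tau(\infty)}\tau=r(b).$$

Letting $\varrho^2\downarrow Q_T$ proves $Q_T\ge e^{-Tr(b)}$. This bound is trivial if $Q_T\ge1$. Applying it at multiples of the sync time gives $r_2(b)\le r(b)$.

For the converse we use the Bernstein–Walsh lemma and its sharpness [21]. They state that $|P|\le\|P\|_K\,e^{kg}$ for every polynomial of degree $k$, and that

$$g(0)=\sup_P\frac1{\deg P}\log\frac{|P(0)|}{\|P\|_K}.$$

Since $K$ is symmetric, we may replace $P(w)$ by $P(w)\overline{P(\bar w)}$. So we may restrict the supremum to real $P$ with $P(0)=1$.

Choose such a $P$ that nearly attains the supremum. Take $\varrho$ slightly larger than $\|P\|_K$ and different from the modulus of every critical value. Then

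$$U\le\big(g-k^{-1}\log(\varrho/\|P\|_K)\big)^+,$$

so $c(U)<c(g)=b$ by (8). Lemma 4 gives $r_2(b)\ge2U(0)$, which is arbitrarily close to $2g(0)$. ∎

## Appendix C. Comparison with single-phase optimizers

### C.1 Proof of Lemma 2

Write $G_{ts}=G_{t-s}$, and put $V_i(z)=\lambda_i\sum_jG_j(\lambda_i)z^j$. As formal power series,

$$V_i=\frac{\lambda_iH}{1+\lambda_iH}=\frac{\lambda_i}{\lambda_i-\Psi},\qquad \sum_tp_t(\lambda_i)z^t=\frac{1-V_i(z)}{1-z}. \tag{18}$$

Suppose that the rate exceeds $2\log a$. Since $p_t(\lambda_i)^2\le Q_t$, the second series converges near $|z|\le a$. So $V_i$ is holomorphic there, with $V_i(0)=0$ and $V_i(1)=1$. Hence $\Psi=\lambda_i(1-1/V_i)$ is meromorphic, omits $\lambda_i$, and takes the stated values at $0$ and $1$.

By Parseval's identity, the integral in (6) equals

$$I=\sum_ja^{2j}\sum_i d_i\lambda_i^2G_j(\lambda_i)^2.$$

Multiplying (3) by $a^{2t}$ and summing gives

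$$\sum_ta^{2t}L_t=\sum_{t,i}a^{2t}p_t(\lambda_i)^2e_i+\frac Ib\sum_ta^{2t}L_t. \tag{19}$$

The left side is finite, and the first term on the right is positive. So $I<b$.

Conversely, let $\Psi$ be given. On a slightly larger disc, approximate $V_1=\lambda_1/(\lambda_1-\Psi)$ uniformly by real polynomials that equal $0$ at $0$ and $1$ at $1$. This replaces $\Psi$ by a rational function with the same properties. The rational function $H=-1/\Psi$ vanishes at $0$, so it defines an optimizer with finitely many buffers.

By (18), the first term on the right of (19) is $O(L_0)$. The partial sums of $\sum_t a^{2t}L_t$ satisfy (19) with $\le$ in place of equality. Since $I<b$, we get $L_t=O(a^{-2t}L_0)$. ∎

### C.2 Proof of Theorem 2

For a function $\Psi$ as in Lemma 2, define the counting function

$$U_\Psi(w)=\sum_{\Psi(z)=w,\ |z|<a}\log\frac a{|z|}.$$

By Jensen's formula, $U_\Psi$ is admissible, and its measure $\nu$ is the image under $\Psi$ of the uniform measure on $|z|=a$. So $c(U_\Psi)$ is the integral in (6). Also $U_\Psi(0)\ge\log a$.

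Let $K$, $g$ and $\tau$ correspond to $b$, and put $a_*=e^{g(0)}$.

*Suppose that $K$ is connected.* Its complement is then simply connected. Let $\Psi$ be the Riemann map from $|z|<a_*$ onto $K^c$ with $\Psi(0)=\infty$. We have $g(\Psi(z))=\log(a_*/|z|)$, so after a rotation $\Psi(1)=0$. By uniqueness, $\Psi$ commutes with conjugation.

For $1<a<a_*$, the counting function is $(g-\log(a_*/a))^+$. Its cost is less than $c(g)=b$. Lemma 2 gives $r_1(b)\ge2\log a$. Letting $a\uparrow a_*$ yields $r_1(b)=r_2(b)$.

*Suppose that $r_1(b)=r_2(b)$.* Lemma 2 gives maps $\Psi_n$ satisfying (6) with radii $a_n\uparrow a_*$. By (9) and (10),

$$\frac1{2\pi}\int_KU_{\Psi_n}\Delta\varphi\le2\tau\log(a_*/a_n)\longrightarrow0.$$

Changing variables, we obtain

$$\int_{\{|z|<a_n\}\cap\Psi_n^{-1}(K)}\log\frac{a_n}{|z|}\ \Delta(\varphi\circ\Psi_n)\longrightarrow0. \tag{20}$$

By (6), the functions $\lambda_i/(\lambda_i-\Psi_n)$ are bounded in the Hardy space $H^2$ of their discs. Along a subsequence they converge locally uniformly on $|z|<a_*$. Thus $\Psi_n$ converges to a meromorphic function $\Psi$ that omits the eigenvalues and has $\Psi(0)=\infty$ and $\Psi(1)=0$.

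Suppose that $\Psi$ took a value in the interior of $K$. Then some small disc would be mapped into $K$ by $\Psi_n$ for all large $n$. Since $\Psi$ is nonconstant, the contribution of this disc to (20) would have a positive limit, which is impossible. The image of $\Psi$ is open, and $K$ is the closure of its interior. So $\Psi$ omits all of $K$.

The function $g(\Psi(z))-\log(a_*/|z|)$ is therefore superharmonic on $|z|<a_*$, with nonnegative lower limit at the boundary. It vanishes at $z=1$, so by the minimum principle it vanishes identically. This shows that $\Psi$ is a proper map to $K^c$ with a single simple pole. Hence $\Psi$ is a conformal bijection, $K^c$ is simply connected, and $K$ is connected.

Finally we obtain the threshold. By Lemma 1(a) and (c), the values of $\tau$ for which $K_\tau$ is connected form an interval $(0,\tau_c]$ or all of $(0,\infty)$. The second case occurs for $m=1$, and we then set $b_c=\infty$. For $m\ge2$, Lemma 1(d) gives $\tau_c<\infty$, and we set $b_c=b(\tau_c)$. ∎

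### C.3 Proof of Corollary 3

Fix a small $y>0$, and let $Y$ be the closed $y$-neighborhood of $[\mu,M]$. Outside $Y$ we have $\varphi\le DM^2/y^2$. By (11), there is a constant $C(y)$ such that, for $\tau=C(y)D$, the droplet lies within distance $2y$ of $[\mu,M]$.

For large $D$, every point of this neighborhood is within distance $3y$ of at least $c'Dy^\beta$ eigenvalues. Here $c'>0$ does not depend on $y$. Hence

$$b(\tau)\ge\min_{K_\tau}\varphi\ge\tfrac19c'\mu^2Dy^{\beta-2}.$$

By Lemma 1(a), $K_\tau$ contains every point of $[\lambda_1,\lambda_m]$ that is within $\mu/\sqrt\tau$ of an eigenvalue. By the spacing assumption, these points cover the interval for large $D$. So $K_\tau$ is connected, and $b_c\ge b(\tau)$. Now let $y\to0$. ∎

### C.4 Proof of Theorem 4

Run LA with $S=2$, inner learning rate $\eta=2/(\lambda_1+\lambda_2)$, and outer learning rate $\nu=1/(1-(1-\eta\lambda_1)^2)$. The residual polynomial $1-\nu+\nu(1-\eta\lambda)^2$ vanishes at both eigenvalues. By (3), $Q_2=O(1/b)$. So the rate is at least $\frac12\log b-O(1)$.

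For the matching upper bound, let $\omega$ be the equilibrium measure of the droplet. Since $g(\lambda_i)=0$, we have $g(0)=\int\log|w/(w-\lambda_i)|\,d\omega$ for $i=1,2$. Partial fractions give

$$\left|\frac{w^2}{(w-\lambda_1)(w-\lambda_2)}\right|^2\le C(1+\varphi(w)).$$

Add the two formulas for $g(0)$ and apply Jensen's inequality. This gives $r_2(b)=2g(0)\le\frac12\log(C(1+b))$.

Now let $\Psi$ satisfy the conditions of Lemma 2, with $a>2$ and $b\ge1$. Consider

$$E=\frac{\Psi-\lambda_1}{\Psi-\lambda_2}=1-\frac{\lambda_2-\lambda_1}{\lambda_2}V_2.$$

This function is holomorphic and has no zeros, with $E(0)=1$ and $E(1)=\lambda_1/\lambda_2$. The $H^2$ bound in (6) gives $|E|<C\sqrt b$ on $|z|\le a/2$. Harnack's inequality for the positive harmonic function $\log(C\sqrt b/|E|)$ yields

$$\log\frac{\lambda_2}{\lambda_1}\le\frac4{a-2}\log(C\sqrt b).$$

Thus $a=O(\log b)$, and $r_1(b)\le2\log\log b+O(1)$. ∎

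### C.5 Proof of Theorem 5

*Part (a).* Put $\alpha=m^{-1/3}$ and $A=1+2/\alpha+2/\alpha^2$. Define

$$P(w)=\prod_{j=1}^m(1-w/\lambda_j)^{n_j},\qquad n_j=\lceil e^{\alpha j}\rceil.$$

Its degree $k$ is at most $2me^{\alpha m}$. On the disc $|w-\lambda_i|\le e^{-A}\lambda_i$, the factor $|1-w/\lambda_j|$ is at most $1$ for $j>i$, at most $e^{-A}$ for $j=i$, and at most $2q^{i-j}\le e^{i-j+1}$ for $j<i$. Therefore, on this disc,

$$\log|P|\le e^{\alpha i}\Big(-A+2\sum_{l\ge1}(l+1)e^{-\alpha l}\Big)\le-1.$$

Choose $\varrho\in(1/e,1/2)$ different from the modulus of every critical value of $P$. The curve $|P|=\varrho$ avoids all these discs, so (12) gives $c(U)\le mde^{2A}$. By Lemma 4, some two-phase optimizer with average batch size at most $2mde^{2A}$ has rate at least $1/k$.

Gradient accumulation at a constant batch size $b\ge d$ lengthens its cycle by a factor of at most $1+2me^{2A}$. The resulting rate is at least $\exp(-O(m^{2/3}))$. Since $\log\kappa\sim m^{3/4}$, this is $\kappa^{-o(1)}$.

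*Part (b).* We first show that for every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $F$ is meromorphic in the unit disc, that $|F(0)|=1$, and that $F$ omits a set that comes within $\delta$ of every point of $[\delta,1/\delta]$. Then $|F'(0)|\le4+\varepsilon$.

If not, take counterexamples with $\delta\to0$. They omit three values converging to $1$, $2$ and $3$, so they form a normal family by Montel's theorem. A limit $F$ has $|F'(0)|\ge4+\varepsilon$, and so is nonconstant. By Hurwitz's theorem and the open mapping theorem, it omits $[0,\infty]$. Hence $F=-f^2$ with $\operatorname{Re}f>0$ and $|f(0)|=1$. The Schwarz lemma gives $|f'(0)|\le2$, so $|F'(0)|\le4$. This is a contradiction.

Now let $\Psi$ and $a$ be as in Lemma 2. Take $m$ so large that $q-1\le\delta^2$. Consider any $z\in(0,1)$ with $\lambda_1/\delta\le|\Psi(z)|\le\delta\lambda_m$. Compose $\Psi/|\Psi(z)|$ with a conformal map from the unit disc onto the disc of radius $a$ that sends $0$ to $z$. The property above gives

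$$\left|\frac{\Psi'(z)}{\Psi(z)}\right|\le\frac{(4+\varepsilon)\,a}{a^2-z^2}.$$

As $z$ runs from $0$ to $1$, $|\Psi|$ passes from $\infty$ to $0$, so it crosses this whole range. Integrating,

$$\log(\delta^2\kappa)\le\Big(2+\frac\varepsilon2\Big)\log\frac{a+1}{a-1}.$$

Thus $\log a=O\big((\delta^2\kappa)^{-1/(2+\varepsilon/2)}\big)$. The argument did not use the value of $b$, and $\varepsilon$ was arbitrary. So every single-phase rate is at most $\kappa^{-1/2+o(1)}$. ∎
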